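# Biased Offline Data in Online Learning: A Short Minimax Proof by Capped Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline rewards whose biases differ across actions by at most $\beta$ can reduce the regret of a contextual bandit. Anonymous (2026) showed that with $M$ cells, $K$ actions, $N$ source observations and $T$ rounds, the minimax regret is $\Phi=T\min\{\sqrt{MK/T},\ \beta+\sqrt{MK/N}\}$ up to logarithms. We give a simpler proof of that theorem, for the same algorithm and with the same upper bound. For the lower bound, we count the rounds in which the learner plans to play an action and cap the count at $2T/K$. One application of Cauchy–Schwarz then replaces the adaptive KL chain rule, Pinsker's inequality and two uses of Jensen's inequality. One family of instances replaces two, and the resulting bound $\Phi/32$ is stronger than the original. For the upper bound, feasibility of the algorithm and its online regret guarantee both follow from the convexity of one cone.

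## 1 Introduction

Minimax lower bounds for bandits usually hide one slightly better action among identical ones and measure the information that an adaptive learner collects about it (Auer et al., 2002). Anonymous (2026, Theorem 1) follows this route for contextual bandits with biased offline data. The model adds two complications. The number of visits to a cell is random and enters both the regret and the information, which leads to an estimate under a size-biased binomial law. Sampling error and bias are treated by separate families of instances, whose bounds must then be recombined. We show that the theorem needs neither step, nor any accounting of adaptively collected information.

Earlier proofs handle adaptivity in two ways. Garivier et al. (2019) and Lattimore & Szepesvári (2020, Chapter 15) streamline the KL chain rule. Slivkins (2019, Chapter 2) instead shortens the reward table of a rarely played action, controls the overflow by Markov's inequality, and applies Pinsker's inequality to product measures. Simchowitz et al. (2017) use related truncations in pure exploration. Huang et al. (2026, Proposition 7) bound events determined by a prefix of one reward stream through a $\chi^2$ second moment. The arguments of Slivkins and of Huang et al. are closest to ours, and neither truncation nor the second-moment comparison is new here. Table 1 compares the proofs of minimax regret lower bounds.

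**Table 1:** Ingredients of minimax lower bounds.

| Proof | Model | Tools |
|---|---|---|
| Auer et al. | $K$ arms | adaptive KL chain rule, Pinsker, Jensen |
| Lattimore & Szepesvári | $K$ arms | adaptive KL chain rule, Bretagnolle–Huber |
| Slivkins | $K$ arms | truncation, Markov, product KL, Pinsker |
| Anonymous | contexts and biased data | two families, adaptive KL chain rule, Pinsker, Jensen twice, size-biasing |
| This paper | contexts and biased data | one family, capped count, Cauchy–Schwarz |

We make three simplifications.

**A capped count of planned actions.** We compare instances through a single bounded statistic. It dominates the frequency with which an action is planned, has average at most $1/2$ over actions on every history, and ignores all but $2T/K$ of the target observations attached to that action. No overflow event needs to be controlled. Because it counts plans rather than pulls, the random number of visits to a cell never appears.

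**One family for both sources of error.** The best action leads by $\epsilon$ in the target and by only $(\epsilon-\beta)_+$ in the source. This yields the additive rate $\Phi$ directly. Letting the bias allowance absorb part of a perturbation is in the spirit of the lower bounds of Cheung & Lyu (2024) for absolute bias.

**One cone for the allocation rule.** The original upper bound uses Cauchy–Schwarz for feasibility, Cauchy–Schwarz again across cells, and Jensen's inequality for the expectation. All three express the fact that the rule's constraint is a convex cone. The same convexity underlies the information ratio of Russo & Van Roy (2018). The confidence, width and harmonic-sum estimates are those of the original proof, and we reprove them.

## 2 The Finite-Cell Model

We use the model of Anonymous (2026). Let $K\ge2$, $T\ge MK$, and $N=nMK$ for an integer $n\ge0$. Each pair $(x,a)\in[M]\times[K]$ has a source mean $\nu_{x,a}\in[0,1]$ and a target mean $\mu_{x,a}\in[0,1]$.

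The learner first sees $n$ independent $\mathrm{Bernoulli}(\nu_{x,a})$ observations of each pair. In round $t\le T$ it sees a uniform context $X_t\in[M]$, selects $A_t$, and receives the next entry of the i.i.d. $\mathrm{Bernoulli}(\mu_{X_t,A_t})$ stream of that pair. The source observations, contexts, streams and the learner's random seed are independent. The regret is

$$R_T=\sum_{t\le T}\Big(\max_a\mu_{X_t,a}-\mu_{X_t,A_t}\Big).$$

The learner knows a number $\beta\ge0$ such that

$$\max_a(\nu_{x,a}-\mu_{x,a})-\min_a(\nu_{x,a}-\mu_{x,a})\le\beta\qquad\text{for all }x.\tag{1}$$

Write $\mathfrak R_{M,K,T,N}(\beta)$ for the infimum over learners of the supremum of $\mathbb ER_T$ over instances satisfying (1).

## 3 The Allocation Rule

The upper bound concerns the following rule of Anonymous (2026). With $\mathrm{kl}$ denoting binary relative entropy, put

$$I(s,k;z)=\{p\in[0,1]:k\,\mathrm{kl}(s/k,p)\le z\},\qquad I(0,0;z)=[0,1],$$

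$$z_s=\log(4MK/\delta),\qquad z_o=\log(4MKT/\delta),\qquad C=2z_o.$$

The rule runs separately in each cell, whose index we omit.

**Active actions and their costs.** The source sample of action $a$ gives the interval $[L^s_a,U^s_a]$ at threshold $z_s$. Its $n_{t,a}$ target rewards before round $t$ give $[L_{t,a},U_{t,a}]$ at threshold $z_o$. Let

$$\mathcal A=\{a:U^s_a+\beta\ge\max_bL^s_b\}.$$

This set contains every maximizer of $L^s_a$, so it is nonempty. For $a\in\mathcal A$, let $h_{t,a}=1/\max(1,n_{t,a})$ and

$$d_{t,a}=\min\Big\{1,\ \max\Big(0,\max_{b\in\mathcal A\setminus\{a\}}\min\{U^s_b-L^s_a+\beta,\ U_{t,b}-L_{t,a}\}\Big)\Big\},\tag{2}$$

with $d_{t,a}=0$ if $\mathcal A=\{a\}$.

**The mixing step.** Each cell keeps two totals $Q$ and $J$, initially zero. At its $\ell$-th visit, a proposal $b_t\in\mathcal A$ is chosen in any way from the available information. Let $\tilde a_t$ minimize $d_{t,a}^2/h_{t,a}$ over $\mathcal A$. The distribution $p_t$ puts weight $1-\rho$ on $b_t$ and weight $\rho$ on $\tilde a_t$, where $\rho\in[0,1]$ is minimal subject to

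$$(Q+p_t^\top d_t)^2\le C\ell\,(J+p_t^\top h_t).\tag{3}$$

The rule draws $A_t\sim p_t$ with fresh randomness, adds $p_t^\top d_t$ to $Q$, and adds $p_t^\top h_t$ to $J$.

## 4 The Minimax Characterization

Define

$$\Phi=T\min\Big\{\sqrt{\tfrac{MK}{T}},\ \beta+\sqrt{\tfrac{MK}{N}}\Big\},\qquad
\Psi=T\max\Big\{\sqrt{\tfrac{MK}{N+T}},\ \min\Big(\beta,\sqrt{\tfrac{MK}{T}}\Big)\Big\},$$

$$U_o=\sqrt{2z_o\,TMK(2+\log T)},\qquad
U_s=T\min\Big\{1,\ 2\beta+4\sqrt{\tfrac{MKz_s}{2N}}\Big\}.$$

When $N=0$, set $\sqrt{MK/N}=U_s=\infty$.

**Theorem 1 (Minimax regret under a relative-bias bound).** *Let $0<\delta<1$. For any proposals, the rule of Section 3 is well defined on every history. On every instance satisfying (1),*

$$\mathbb ER_T\le\min\{U_o,U_s\}+\delta T.\tag{4}$$

*Conversely,*

$$\mathfrak R_{M,K,T,N}(\beta)\ge\Phi/32.\tag{5}$$

*The rate expressions satisfy*

$$\Psi\le\Phi\le(1+\sqrt2)\Psi,\qquad\min\{U_o,U_s\}\le2\sqrt{z_o(2+\log T)}\;\Phi.\tag{6}$$

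This contains Theorem 1 of Anonymous (2026). Its upper bound is exactly (4), and its lower bound $\Psi/40$ follows from (5) and (6). Appendix A proves (4), and Appendix B proves (5). Appendix C checks (6) and recovers the order criterion from the same paper.

**Corollary 1 (When the order improves).** *Fix $M$ and $K$, and let $N$ and $\beta$ depend on $T$. Then $\mathfrak R_{M,K,T,N}(\beta)=o(\sqrt T)$ if and only if $N/T\to\infty$ and $\beta\sqrt T\to0$.*

**Why the cap is $2T/K$.** An uncapped count can depend on $T$ observations of one action, and comparing that many observations loses the factor $\sqrt K$ in the online rate. The average count over actions is $T/K$. Capping at twice this average restores the factor and keeps the normalized counts at most $1/2$ on average. Since $2T/K\le T$, the same argument covers every $K\ge2$.

## 5 Discussion and Conclusion

The main simplification is in the lower bound, which becomes a second-moment calculation for a fixed list of independent variables. For $M=1$ and $N=0$, it proves the classical $\Omega(\sqrt{KT})$ bound without entropy. Relative entropy remains in the upper bound because the rule's intervals are defined by it, and the Chernoff–Hoeffding inequality is the only result we quote. We do not revisit the trajectory certificate, calibration results or experiments of Anonymous (2026).

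## A The Upper Bound from One Cone

We use two standard properties of the intervals.

*Coverage.* For $S\sim\mathrm{Bin}(k,p)$, Hoeffding (1963, Theorem 1) gives $\Pr(S/k\ge u)\le e^{-k\,\mathrm{kl}(u,p)}$ when $u\ge p$, and the same bound for $\Pr(S/k\le u)$ when $u\le p$. On each side of $p$, apply this to the nearest value of $S/k$ whose interval excludes $p$, if there is one. Thus $\Pr\{p\notin I(S,k;z)\}\le2e^{-z}$.

*Width.* Since $\mathrm{kl}(u,p)=\int_u^p\frac{v-u}{v(1-v)}\,dv\ge2(p-u)^2$, the interval $I(s,k;z)$ has length at most $\sqrt{2z/k}$.

**Feasibility.** Let

$$\Gamma=\{(q,\ell,j)\in[0,\infty)^3:q^2\le C\ell j\}.$$

A nonnegative triple lies in $\Gamma$ exactly when $2q\le\lambda\ell+Cj/\lambda$ for all $\lambda>0$. These inequalities are linear, so $\Gamma$ is closed under sums and expectations.

If $a$ maximizes $U_{t,a}$ over $\mathcal A$, then (2) and the width bound give

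$$d_{t,a}^2\le(U_{t,a}-L_{t,a})^2\le Ch_{t,a}.$$

For $n_{t,a}=0$, the last step uses $C\ge1$. By the choice of $\tilde a_t$, it follows that $(d_{t,\tilde a_t},1,h_{t,\tilde a_t})\in\Gamma$. Before the $\ell$-th visit, $(Q,\ell-1,J)\in\Gamma$ by induction. Adding the two triples shows that $\rho=1$ satisfies (3). A smallest feasible $\rho$ exists by continuity, and (3) continues the induction.

**The online term.** Put $D=\mathbb E\sum_td_{t,A_t}$ and $H=\mathbb E\sum_th_{t,A_t}$. The increments of $Q$ and $J$ are the conditional means of these summands. Adding the final triples of all cells and taking expectations therefore gives $(D,T,H)\in\Gamma$. The pulls of any one pair contribute at most $1+\sum_{k=1}^{T-1}1/k\le2+\log T$ to $\sum_th_{t,A_t}$. Hence

$$D^2\le CTH\le CT\,MK(2+\log T)=U_o^2.$$

**The source term.** If $N>0$, every source interval has length at most $w=\sqrt{2z_s/n}$. For $a,b\in\mathcal A$, the definition of $\mathcal A$ gives

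$$U^s_b-L^s_a+\beta\le(L^s_b-U^s_a)+2w+\beta\le2\beta+2w.$$

Thus $D\le T\min\{1,2\beta+2w\}=U_s$.

**From costs to regret.** Apply the coverage bound to the $MK$ source samples and to the first $T$ prefixes of each target stream. Outside an event of probability at most $2MKe^{-z_s}+2MKTe^{-z_o}=\delta$, all intervals contain their means. Then, by (1), a target-optimal action $a^*$ satisfies

$$0\le\mu_{a^*}-\mu_a\le\min\{U^s_{a^*}-L^s_a+\beta,\ U_{t,a^*}-L_{t,a}\}\qquad\text{for every }a.$$

The first entry of the minimum is nonnegative for every $a$, which says that $a^*\in\mathcal A$. By (2), the gap of every active action $a$ is therefore at most $d_{t,a}$. On the exceptional event, $R_T\le T$. So $\mathbb ER_T\le D+\delta T$, which proves (4). $\square$

## B The Lower Bound from a Capped Count

**The instances.** Set $\epsilon=\Phi/(8T)\le1/8$ and $\gamma=(\epsilon-\beta)_+$. The two entries of the minimum defining $\Phi$ give

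$$\frac{T\epsilon^2}{MK}\le\frac1{64},\qquad n\gamma^2\le\frac1{64}.\tag{7}$$

Draw $\theta$ uniformly from $[K]^M$ and let

$$\mu_{x,a}=\tfrac12+\epsilon\,\mathbf 1\{a=\theta_x\},\qquad\nu_{x,a}=\tfrac12+\gamma\,\mathbf 1\{a=\theta_x\}.$$

Condition (1) holds because $0\le\epsilon-\gamma\le\beta$. We show that the regret averaged over $\theta$ is at least $\epsilon T/4=\Phi/32$. By conditioning on its seed, we may assume that the learner is deterministic.

Let $\pi_t(x)$ be the action it would play in round $t$ if $X_t=x$. This *plan* is determined before $X_t$ is drawn. Put $W_{x,a}=\#\{t\le T:\pi_t(x)=a\}$, so that $\sum_aW_{x,a}=T$. Since $X_t$ is uniform and independent of $(\theta,\pi_t)$,

$$\mathbb ER_T=\frac{\epsilon}{M}\sum_x\big(T-\mathbb EW_{x,\theta_x}\big).$$

Fix a cell $x$ and the other coordinates of $\theta$. Write $W_a=W_{x,a}$, and let $P_a$ be the law when $\theta_x=a$. It suffices to prove

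$$\frac1K\sum_a\mathbb E_a\frac{W_a}{T}\le\frac34.\tag{8}$$

Let $P_0$ be the law when all source and target means in cell $x$ equal $1/2$.

**The capped count.** We generate the interaction by a variant of the usual reward-stack construction (Lattimore & Szepesvári, 2020, Section 4.6). Give each action $a$ an independent deck of $T$ independent cards. A card shows a uniform context and, if that context is $x$, a $\mathrm{Bernoulli}(\mu_{x,a})$ reward. In round $t$, turn the next card of deck $\pi_t(x)$. It supplies $X_t$, and it supplies the reward if $X_t=x$. Other cells use their own reward streams. An unturned card is independent of the past, and its context is uniform in every deck, so the interaction has the correct law.

Set

$$m=2T/K\le T,\qquad g_a=\min\{1,W_a/m\}.$$

On every history,

$$\frac{W_a}{T}\le g_a,\qquad\frac1K\sum_ag_a\le\frac{T}{Km}=\frac12.\tag{9}$$

Moreover, *$g_a$ does not depend on the cards of deck $a$ beyond the first $\lfloor m\rfloor$.* Those cards cannot affect the run until one of them is requested. At that moment $W_a>m$ is certain, so $g_a=1$ whatever they show.

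**One second moment.** Discard those later cards. Then $g_a$ is a fixed function of the remaining independent variables. Among them, only the first $\lfloor m\rfloor$ cards of deck $a$ and the $n$ source observations of $(x,a)$ can have different laws under $P_a$ and $P_0$.

The likelihood ratio $Z=dP_a/dP_0$ of the remaining variables is therefore a product of factors that are independent with mean one under $P_0$. Each of these source observations contributes $1\pm2\gamma$. Each of these cards contributes $1\pm2\epsilon$ if it shows $x$, which has probability $1/M$, and contributes $1$ otherwise. The signs are fair under $P_0$, so (7) gives

$$\mathbb E_0Z^2=(1+4\gamma^2)^n\Big(1+\frac{4\epsilon^2}{M}\Big)^{\lfloor m\rfloor}\le\exp\Big(4n\gamma^2+\frac{8T\epsilon^2}{MK}\Big)\le e^{3/16}<\frac54.$$

Since $\mathbb E_0Z=1$ and $|g_a-\tfrac12|\le\tfrac12$, Cauchy–Schwarz yields

$$\mathbb E_ag_a-\mathbb E_0g_a=\mathbb E_0\big[(g_a-\tfrac12)(Z-1)\big]\le\tfrac12\sqrt{\mathbb E_0Z^2-1}\le\tfrac14.$$

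Averaging over $a$ and applying both parts of (9) proves (8), and hence (5). $\square$

## C Comparing the Rates

**Proof of (6).** Put $u=\sqrt{MK/T}$ and $v=\sqrt{MK/N}$. Each entry of the maximum defining $\Psi/T$ is at most $u$ and at most $\beta+v$, so $\Psi\le\Phi$. In the other direction,

$$\min\{u,\beta+v\}\le\min\{u,\beta\}+\min\{u,v\}\le\min\{u,\beta\}+\sqrt{\frac{2MK}{N+T}}\le(1+\sqrt2)\frac{\Psi}{T}.$$

Finally, $\Lambda=2\sqrt{z_o(2+\log T)}$ is at least $\max\{2,\sqrt{8z_s}\}$. Thus $U_o\le\Lambda Tu$ and $U_s\le\Lambda T(\beta+v)$. $\square$

**Proof of Corollary 1.** Necessity follows from (5), because

$$\Phi/\sqrt T=\min\{\sqrt{MK},\ \beta\sqrt T+\sqrt{MKT/N}\}.$$

For sufficiency, follow Anonymous (2026) and always play an action with the largest empirical source mean $\hat\nu_{x,a}$. By (1), its gap is at most $\beta+\sum_a|\hat\nu_{x,a}-\nu_{x,a}|$. Each empirical mean has variance at most $1/(4n)$, so the expected regret is at most $T\big(\beta+K/(2\sqrt n)\big)$. Under the two stated conditions, this is $o(\sqrt T)$. $\square$
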